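# STOPPING BEFORE MOST PROFILES ARE SEEN: THE OPTIMAL ORDER OF SAMPLE SIZE IN PRECISION MEDICINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision medicine (PM) study samples $k$ treatments under $m$ patient profiles, by simulation or in a clinical trial, until the expected probability of correct selection is guaranteed to reach $1-\alpha$. We determine how many samples this takes for normal outcomes with unknown variances and arbitrary known profile frequencies. The guarantee must hold for every instance, and sample size is evaluated for profiles drawn independently from a fixed population. We prove a lower bound for all procedures and construct a stopping rule that does not know the population. With high probability it matches the bound, up to a chosen slack in $\alpha$ and a factor independent of $m$ and the frequencies. For equally frequent profiles, under a weak moment condition and for all but at most $2k$ values of $\alpha$, the optimal expected size of a simulation study is either bounded or of order $m$. That of a trial grows as $m^\beta$, with $\beta\in\{0,\frac12,\frac23,\dots,1-\frac1{2k},1\}$. We identify $\beta$ and show that each value occurs. One two-treatment population at $\alpha=0.05$ needs order $m^{3/4}$ patients, but only a bounded number if the variances are known.

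## 1 INTRODUCTION

Precision medicine seeks the best treatment for each patient profile. A profile combines characteristics such as age, comorbidities and genetic markers, so the number $m$ of profiles grows exponentially with the number of characteristics recorded. It quickly exceeds any feasible sample size.

Treatments are evaluated in two environments. In a simulation, the experimenter chooses both the profile and the treatment. In a clinical trial, profiles arrive at random and only the treatment is chosen. Ding et al. (2025) ask how early sampling can end in these environments while correct selection is still guaranteed, and they single out larger profile spaces as a direction for further work. We study this question for their measure $\mathrm{PCS_E}$, the probability of correct selection for a randomly drawn patient.

Their rules, and the sharper unstructured $\mathrm{PCS_E}$ rules of Ding et al. (2026), wait until a likelihood ratio test has succeeded under every profile. They therefore use at least $m$ samples. The design of Simchi-Levi et al. (2024) is asymptotically optimal as $\alpha\to0$ with the profiles fixed. Shen et al. (2021) and Ding et al. (2026) can pool profiles through a linear model, but the guarantee then depends on that model. In simulation, Keslin et al. (2025) assess a learned rule by solving selection problems at randomly drawn covariates, which a trial cannot do. Shahverdikondori et al. (2026) compare chosen and random contexts in terms of worst-case simple regret, for budgets much larger than $m$.

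These works leave open how many samples a guarantee requires when no relation between profiles is assumed. We answer this, up to constants and a slack in $\alpha$, for normal outcomes with unknown variances and known profile frequencies. Validity is required for every instance. Sample size is evaluated for profiles drawn independently from a population $G$.

The answer depends on numbers $e_1\ge\dots\ge e_{2k}$. Here $e_r$ is the largest selection error that cannot be ruled out by observing groups of $r$ patients who share a profile. The last one, $e_{2k}$, is the error of the best rule based on the observed features. Table 1 gives the result for equal frequencies, and Theorems 1 and 2 cover arbitrary frequencies.

Table 1: Optimal expected sample size for $m$ equally frequent profiles, with $G$ and $\alpha$ fixed and under moment condition (M) of Section 2.

| Error level | Simulation | Clinical trial |
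|---|---|---|
| $\alpha>e_1$ | $O(1)$ | $O(1)$ |
| $e_r<\alpha<e_{r-1}$, $\;2\le r\le 2k$ | $O(1)$ | $\Theta(m^{1-1/r})$ |
| $\alpha<e_{2k}$ | $\Theta(m)$ | $\Theta(m)$ |

In this setting, whenever some feature-based rule has error below $\alpha$, a trial can find and certify a good rule after seeing a vanishing fraction of the profiles. Rules that are valid under every sampling strategy cannot do so when $\alpha<1/4$ (Proposition 1). Unknown variances, whose cost for a single profile is mild (Jourdan et al. 2023), can change the exponent.

The closest statistical result is that of Lee and Barber (2021). They show that distribution-free confidence intervals for a regression function can shrink once the sample size exceeds the square root of the effective support size, because covariate values begin to repeat. That is the counterpart of our case $r=2$. For treatment selection, pairs need not suffice, and every order up to $2k$ can be the right one.

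We also use several established ideas. Lower bounds from rare collisions and matched moments come from distribution testing (Raskhodnikova et al. 2009; Valiant 2011), where Levi et al. (2013) contrast chosen and random access to a collection of distributions. The number $e_1$ is related to bounds on the fraction of patients harmed by a treatment (Fan and Park 2010; Kallus 2022). Vandermeulen and Scott (2015) study identifiability from grouped samples. Our rule takes a worst case over mixing distributions consistent with the data, as do Ignatiadis and Wager (2022).

Section 2 sets up the problem. Section 3 proves the lower bound and constructs the stopping rule. Section 4 derives the exponents and gives examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments and $m$ profiles with known frequencies $p_1\ge\dots\ge p_m>0$ summing to one. Profile $j$ has a known feature vector $x_j\in\mathbb R^d$, such as a list of biomarkers or a disease model's predictions. Distinct profiles may share features, and $d=0$ is allowed. Each profile also has unknown means $y=(y_1,\dots,y_k)$, variances $v=(v_1,\dots,v_k)$ and best treatment $b$. Sampling treatment $i$ returns an independent $N(y_i,v_i)$ outcome. Let

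$$\Omega=\{(x,y,v,b)\in\mathbb R^d\times\mathbb R^k\times[0,\infty)^k\times\{1,\dots,k\}:\ y_b=\max_i y_i\}.$$

Let $\Omega^\circ$ be the subset with positive variances and a unique largest mean. An *instance* is a list $\omega_1,\dots,\omega_m\in\Omega^\circ$. The closed set $\Omega$ is used only for worst cases and limits.

A *procedure* samples adaptively, stops after $\tau$ samples, and selects a treatment $\hat i_j$ for each profile. It may randomize. In a trial, the sampled profiles are independent draws from $p$. For $\alpha\in(0,1)$, the procedure is *$\alpha$-valid* if, for every instance, $\tau<\infty$ almost surely and

$$1-\mathrm{PCS_E}=\sum_{j=1}^m p_j\,\mathbb P(\hat i_j\ne b_j)\le\alpha .$$

A *population* $G$ is any probability law on $\Omega^\circ$. Under $\mathbb P_G$, the $\omega_j$ are drawn independently from $G$. The optimal expected sample size is

$$T^*=\inf\{\mathbb E_G\tau:\ \text{the procedure is }\alpha\text{-valid}\}.$$

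Procedures in this infimum may be tailored to $G$. Let $h=\max_i v_i/\min_{i\ne b}(y_b-y_i)^2$. For upper bounds on expectations we assume

$$\int h^\kappa\,dG<\infty\quad\text{for some }\kappa>0.\tag{M}$$

We next describe what repeated profiles reveal. For a probability law $H$ on $\Omega$ and a treatment sequence $a=(a_1,\dots,a_r)$, let $Q_a(H)$ be the law of $(x,Y_1,\dots,Y_r)$. Here $\omega\sim H$ and, given $\omega$, the $Y_s\sim N(y_{a_s},v_{a_s})$ are independent. Write $H\sim_r G$ if $Q_a(H)=Q_a(G)$ for all $a$ of length $r$, and hence for all shorter $a$.

A *treatment rule* $w$ maps features to probability vectors over treatments. Its error, and the smallest possible error, are

$$\ell(w,H)=\int(1-w_b(x))\,dH,\qquad R(H)=\inf_w\ell(w,H)=\mathbb E_H\big[1-\max_i H(b=i\mid x)\big].$$

Define

$$e_r=\sup\{R(H):H\sim_rG\}\quad(1\le r\le2k),\qquad e_{2k+1}=0 .$$

The index $2k+1$ is a label for profiles that can be learned individually. The following standard transform argument shows why $2k$ is the last order needed.

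**Lemma 1** *Let $I$ and $J$ be disjoint sets of treatments, and let $H\sim_rG$ with $r\ge2|I|+|J|$. Suppose that each $v_i$, $i\in J$, equals the same function of $x$ under $H$ and $G$. Then $(x,(y_i)_{i\in I\cup J},(v_i)_{i\in I})$ has the same law under both. In particular, $H\sim_{2k}G$ implies $H=G$, so $e_{2k}=R(G)$.*

*Proof.* Sample each treatment in $I$ twice and each in $J$ once. Evaluate the characteristic function at $u_i/2\pm s_i$ for the two outcomes of $i\in I$, and at $u_i$ for $i\in J$. For bounded measurable $g$, this gives

$$\int g(x)\exp\Big(\mathrm i\sum_{I\cup J}u_iy_i-\sum_I\lambda_iv_i-\tfrac12\sum_Ju_i^2v_i\Big)\,d(H-G)=0,\qquad\lambda_i=\frac{u_i^2}4+s_i^2 .$$

The sum over $J$ depends only on $x$. We absorb it into $g$ by truncation and dominated convergence. For fixed $u$, the remaining integral is analytic in $\lambda\in(0,\infty)^I$ and vanishes on an open set, so it vanishes everywhere. Uniqueness of Fourier–Laplace transforms gives the first claim. For the second, take $I=\{1,\dots,k\}$ and recall that $G$ has no ties. ∎

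For a real budget $n\ge1$, define the *order* of profile $j$ by

$$
\text{trial: } r_j(n)=\begin{cases}2k+1,&np_j\ge1,\\ \max\{r\le2k:\ n(np_j)^{r-1}\ge1\},&np_j<1,\end{cases}
\qquad
\text{simulation: } r_j(n)=\begin{cases}2k+1,&j\le n,\\2k,&j>n.\end{cases}
$$

To interpret the first formula, suppose all profiles had frequency $p_j$. Then $n(np_j)^{r-1}$ would be the order of the number of profiles seen $r$ times among $n$ patients.

In both environments $r_j(n)$ is nondecreasing in $n$. Since $p_j\le1/j$, in both environments we also have

$$r_j(n)\le2k\ \Longrightarrow\ p_j<1/n.\tag{1}$$

The sample size will be governed by the nonincreasing function

$$\mathcal E(n)=\sum_{j=1}^mp_j\,e_{r_j(n)} .$$

## 3 STOPPING RULES

Section 3.1 shows that order $n$ samples are necessary when $\mathcal E(n)$ exceeds $\alpha$ by a margin. Sections 3.2 and 3.3 show that they suffice when $\mathcal E(n)$ falls below $\alpha$ by a margin.

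### 3.1 A Lower Bound for All Procedures

**Theorem 1** *In either environment, let $G$, $m$ and $p$ be arbitrary, and suppose $\mathcal E(n)\ge\alpha+\varepsilon$ with $\varepsilon>0$. Then every $\alpha$-valid procedure satisfies $\mathbb P_G(\tau>\varepsilon n/4)\ge\varepsilon/2$. Hence $T^*\ge\varepsilon^2n/8$.*

*Proof.* Put $c=\varepsilon/4$, $t=\lfloor cn\rfloor$ and $r_j=r_j(n)$. If the procedure stops before time $t$, continue sampling arbitrarily until then.

*An alternative population for each order.* Fix $\xi>0$. For $r<2k$, choose $H_r\sim_rG$ with $R(H_r)\ge e_r-\xi$. For $\eta>0$, obtain $H_r^\eta$ by adding $\eta$ to $y_b$ and $\eta^2$ to every variance. This law is concentrated on $\Omega^\circ$, and $R(H^\eta_r)=R(H_r)$. For $r\ge2k$, put $H_r^\eta=G$. Under the prior $\Pi$, draw $\omega_j\sim H^\eta_{r_j}$ independently.

*The procedure cannot stop early under $\Pi$.* Let $S$ be the set of profiles sampled by time $t$. The likelihood factorizes over profiles. Thus, given the features, the procedure's randomization and the first $t$ samples, each $j\notin S$ retains its prior law given $x_j$. On $\{\tau\le t\}$, its conditional error is at least $\rho_j=1-\max_i\Pi(b_j=i\mid x_j)$. By (1), the profiles in $S$ with $r_j\le 2k$ have total frequency at most $t/n\le c$. Validity and $e_{2k}=R(G)$ give

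$$\alpha\ge\mathbb E_\Pi\Big[\mathbf 1\{\tau\le t\}\sum_{j\notin S,\ r_j\le2k}p_j\rho_j\Big]\ge\mathcal E(n)-\xi-c-\mathbb P_\Pi(\tau>t).$$

So $\mathbb P_\Pi(\tau>t)\ge\varepsilon-c-\xi$. In simulation $\mathbb P_\Pi=\mathbb P_G$, and the claim follows.

*A short trial cannot distinguish $\Pi$ from $G$.* Let $D$ be the event that no profile with $r_j<2k$ appears more than $r_j$ times by time $t$. For such a profile, maximality of $r_j$ gives $n(np_j)^{r_j}<1$. Therefore

$$\mathbb P(D^c)\le\sum_{j:\,r_j<2k}(tp_j)^{r_j+1}\le c\sum_{j:\,r_j<2k}p_j\,n(np_j)^{r_j}\le c .$$

For $r<2k$ and $a$ of length at most $r$, we claim that $Q_a(H_r^\eta)\to Q_a(G)$ in total variation as $\eta\to0$. Split $Q_a(H_r)=Q_a(G)$ into $k$ parts according to the value of $b$. Each part is dominated by $Q_a(G)$, so it has a density with respect to the product of the law of $x$ and Lebesgue measure. On the part $b=i$, the perturbation adds $\eta(Z_s+\mathbf 1\{a_s=i\})$ to outcome $s$, with independent standard normal $Z_s$. Continuity of translation in $L^1$ proves the claim.

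Now fix the procedure's randomization, an arrival sequence in $D$, and a sequence of $t$ treatments. The event that the procedure assigns these treatments and has $\tau>t$ corresponds to a fixed measurable set of features and outcomes. Its probability under $\Pi$ is the measure of that set under $\bigotimes_jQ_{a(j)}(H^\eta_{r_j})$, where $a(j)$ lists the treatments given to profile $j$. This product converges in total variation to $\bigotimes_jQ_{a(j)}(G)$.

Summing over the finitely many sequences and integrating over the randomization gives $\mathbb P_\Pi(D,\tau>t)\to\mathbb P_G(D,\tau>t)$. Hence $\mathbb P_G(\tau>t)\ge\varepsilon-2c-\xi$. Let $\xi\to0$. ∎

### 3.2 The Worst-Case Error Statistic

The procedure runs a sequence of *checks*, each with fresh samples. A check has a precision $L\ge2$ and a budget $n\ge1$, both powers of two. It calls profile $j$ *frequent* if $r_j(L^3n)=2k+1$, and *rare* otherwise. A rare profile has $r_j(n)\le2k$ and, by (1), $L^3np_j<1$. Let $\mathcal J_r$ be the set of rare profiles with $r_j(n)=r$, and let $\mu_r$ be its total frequency.

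**Sampling.** The environments differ only in this step.

- *Trial.* Recruit a Poisson number of patients with mean $2kL^5n$, and assign treatments uniformly at random. Call $j\in\mathcal J_r$ *audited* if it appears at least $r$ times, and keep its first $r$ patients.
- *Simulation.* Sample each treatment $L^2$ times under each frequent profile. Audit each rare profile independently with probability $L^3p_j$, taking $2k$ samples with uniformly random treatments.

In both cases the expected cost is at most $2kL^5n$. The data of different profiles are independent, by Poisson splitting in the trial. With $B=3(2k)!$, the known probability $\pi_j$ of auditing a rare profile satisfies

$$\pi_j\ge L^3p_j/B.\tag{2}$$

To see this in a trial, put $u=L^3np_j<1$ and $r=r_j(n)$. Then $\pi_j\ge\exp(-u)u^r/r!$, and $u^r=L^{3r}p_j\,n(np_j)^{r-1}\ge L^3p_j$.

**Frequent profiles.** If every treatment has at least $L^2$ samples, divide the first $L^2$ into $L$ batches of size $L$. *Certify* a treatment if it has the largest sample mean in every batch. Otherwise leave the profile uncertified.

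A wrong treatment beats the best one in a batch with probability at most $1/2$. So the probability of a wrong certification is at most $k2^{-L}$. Poisson and normal tail bounds give

$$\mathbb P(j\text{ is uncertified}\mid\omega_j)\le k\exp(-L^2/4)+kL\exp\big(-L/(4h(\omega_j))\big).\tag{3}$$

Let $V$ be the total frequency of the uncertified frequent profiles.

**Rare profiles.** An audited $j\in\mathcal J_r$ yields a record $W_j\in\mathbb R^{d+2r}$ of its features, treatments and outcomes. Let $\varphi(W)$ be the function $z\mapsto\exp(\mathrm i\,z\cdot W)$. It has norm one in $L^2(\gamma)$, where $\gamma$ is the standard normal law on $\mathbb R^{d+2r}$. For a finite measure $H$ on $\Omega$, define

$$M_r(H)=\int\mathbb E_\omega\varphi(W)\,dH(\omega),$$

with the $r$ treatments independent and uniform. For probability laws, $M_r(H)=M_r(G)$ holds exactly when $H\sim_rG$. The associated distance is the Gaussian kernel discrepancy (Gretton et al. 2012). Using the weighting of Horvitz and Thompson (1952), put

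$$\widehat M_r=\sum_{j\in\mathcal J_r\text{ audited}}\frac{p_j}{\pi_j}\varphi(W_j),\qquad
\mathcal C_r=\big\{H\ge0:\ H(\Omega)=\mu_r,\ \|M_r(H)-\widehat M_r\|<1/L\big\}.$$

Fix a countable family $\mathcal W=\{w^1,w^2,\dots\}$ of continuous treatment rules. Take it closed under rational convex combinations and dense among continuous rules for uniform convergence on compact sets. By Lusin's theorem, $R(H)=\inf_{w\in\mathcal W}\ell(w,H)$ for every probability law $H$. The statistic of the check is

$$U=V+\sum_{r=1}^{2k}U_r,\qquad U_r=\min_{1\le l\le L}\ \sup_{H\in\mathcal C_r}\ell(w^l,H),$$

where an empty supremum is zero. Each supremum is lower semicontinuous in $\widehat M_r$, so $U$ is measurable.

### 3.3 The Calibrated Stopping Rule

Two properties of $\mathcal C_r$ are needed. The first is that it contains the truth, however the instance is chosen.

**Lemma 2** *Let $H_r^*=\sum_{j\in\mathcal J_r}p_j\delta_{\omega_j}$. For every instance, $\mathbb P(H_r^*\notin\mathcal C_r)\le2\exp(-L/(4B))$. The same bound holds for $\mathbb P_G(\|\widehat M_r-\mu_rM_r(G)\|\ge1/L)$.*

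*Proof.* We use Bernstein's inequality in a separable Hilbert space (Pinelis 1994, Theorem 3.4). For independent centered $\xi_j$ with $\|\xi_j\|\le A$ and $\sum_j\mathbb E\|\xi_j\|^2\le s^2$, it gives

$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(s^2+Az/3)}\Big).$$

The contributions of different profiles to $\widehat M_r$ are independent, both for a fixed instance and under $\mathbb P_G$. Their means sum to $M_r(H^*_r)$ and $\mu_rM_r(G)$, respectively. By (2), we may take $A=2B/L^3$ and $s^2=B/L^3\ge\sum_{j\in\mathcal J_r}p_j^2/\pi_j$. Set $z=1/L$. ∎

The second property is that a single treatment rule works for all populations that nearly match $G$. It requires no bound on the means or variances.

**Lemma 3** *For every $G$, $r\le2k$ and $\eta>0$, there are $w\in\mathcal W$ and $\Lambda<\infty$ such that every finite measure $H\ge0$ on $\Omega$, of mass $\mu$, satisfies*

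$$\ell(w,H)\le\mu(e_r+\eta)+\Lambda\|M_r(H)-\mu M_r(G)\|.$$

*Proof.* By homogeneity, take $\mu=1$. Let $\mathcal K=\{H:H\sim_rG\}$. We first show that any sequence of probability laws with $M_r(H_s)\to M_r(G)$ has a subsequence converging weakly to a member of $\mathcal K$.

Along a subsequence, the characteristic functions of the record $W$ converge almost everywhere to the one under $G$. The laws of $W$ therefore converge weakly. In particular, the laws of $x$ and of a single outcome $Y$ of each treatment $i$ are tight. If $|y_i|>K$ or $v_i>K^2$, then $\mathbb P_\omega(|Y|>K)\ge1/4$. Hence $(H_s)$ is tight on the closed set $\Omega$. The map $\omega\mapsto\mathbb E_\omega\varphi(W)$ is bounded and continuous, so every limit point lies in $\mathcal K$.

It follows that the convex set $\mathcal K$ is compact. For $w\in\mathcal W$, the map $\ell(w,\cdot)$ is weakly continuous. The open sets $\{H:\ell(w,H)<e_r+\eta\}$ cover $\mathcal K$, so finitely many of them do. By the minimax theorem, some convex combination $w$ of the corresponding rules has $\max_{H\in\mathcal K}\ell(w,H)<e_r+\eta$. Its weights can be taken rational, so $w\in\mathcal W$.

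By the subsequence property, there is $\rho>0$ such that $\|M_r(H)-M_r(G)\|\le\rho$ implies $\ell(w,H)\le e_r+\eta$. Since $\ell\le1$, we may take $\Lambda=1/\rho$. ∎

It remains to schedule the checks. Trying every dyadic budget would make the union bound depend on $m$. We instead try only budgets at which the average order $\bar r(n)=\sum_jp_jr_j(n)$ advances:

$$\mathcal N_L=\{1\}\cup\{n\in\{2,4,8,\dots\}:\lfloor L\bar r(n)\rfloor>\lfloor L\bar r(n/2)\rfloor\}.$$

Since $1\le\bar r\le2k+1$, we have $|\mathcal N_L|\le2kL+1$ for every $p$. Fix a slack $\varepsilon\in(0,\alpha)$. Let $L_0\ge2$ be the smallest power of two with

$$\sum_{L=L_0,2L_0,4L_0,\dots}(2kL+1)\big(4k\exp(-L/(4B))+k2^{-L}\big)\le\varepsilon/2.\tag{4}$$

**Stopping rule.** Run the checks $(L,n)$ with $L\ge L_0$ and $n\in\mathcal N_L$ in increasing order of the index $L^6n$, breaking ties by $L$. Stop at the first check with

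$$U\le\alpha-\varepsilon/2 .$$

At that check, give certified profiles their certified treatments and the other frequent profiles arbitrary ones. For $j\in\mathcal J_r$, draw $\hat i_j$ from $w^l(x_j)$, where $l$ is the first minimizer in $U_r$.

The checks with index at most $T$ have total expected cost at most

$$\sum_{L=2,4,8,\dots}2kL^5\cdot\frac{2T}{L^6}\le4kT.\tag{5}$$

**Theorem 2** *In either environment, this procedure, which does not depend on $G$, has the following properties.*

*(a) It is $\alpha$-valid.*

*(b) For every $G$ and $\delta>0$, there is $C=C(G,\varepsilon,\delta)$ such that $\mathbb P_G(\tau>Cn)\le\delta$ for all $m$, $p$ and $n$ with $\mathcal E(n)\le\alpha-\varepsilon$.*

*(c) If $G$ satisfies (M), there are $C$ and $\bar p>0$, depending only on $G$ and $\varepsilon$, such that $\mathbb E_G\tau\le Cn$ whenever $\mathcal E(n)\le\alpha-\varepsilon$ and $p_1\le\bar p$. If $h$ is bounded under $G$, one may take $\bar p=1$.*

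*Proof.* Regard the data of all checks as generated, whether or not the procedure reaches them.

(a) Fix an instance. Once $L^3p_m\ge1$, every profile is frequent in check $(L,1)$. By (3), that check has $U=0$ with probability tending to one as $L\to\infty$. So $\tau<\infty$ almost surely.

Suppose $H_r^*\in\mathcal C_r$ for every $r$ in every check. Given the data, the weighted error of the final selections on $\mathcal J_r$ is then $\ell(w^l,H_r^*)\le U_r$. The total error is at most $U$ plus the frequency of wrongly certified profiles. Bound the latter by its sum over all checks. Lemma 2 and (4) then give $1-\mathrm{PCS_E}\le(\alpha-\varepsilon/2)+\varepsilon/2$.

(b) Round $n$ up to a power of two $n'\le2n$. Let $n_L$ be the largest element of $\mathcal N_L$ not exceeding $n'$. Then $\bar r(n')-\bar r(n_L)<1/L$, so the profiles whose orders differ at these budgets have total frequency below $1/L$. Consequently

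$$\mathcal E(n_L)\le\alpha-\varepsilon+1/L.$$

Apply Lemma 3 with $\eta=\varepsilon/8$ for each $r$, using a common $\Lambda$. Choose a power of two $L_1\ge L_0$ such that the resulting rules are among $w^1,\dots,w^{L_1}$ and $(1+4k\Lambda)/L_1\le\varepsilon/8$.

Consider check $(L,n_L)$ with $L\ge L_1$. Suppose $\|\widehat M_r-\mu_rM_r(G)\|<1/L$ for every $r$. Each $H\in\mathcal C_r$ then has $\|M_r(H)-\mu_rM_r(G)\|<2/L$, so

$$\sum_rU_r\le\mathcal E(n_L)+\varepsilon/8+4k\Lambda/L\le\alpha-3\varepsilon/4 .$$

By Lemma 2, the probability that this check fails the stopping criterion is therefore

$$f_L\le4k\exp(-L/(4B))+\mathbb P_G(V>\varepsilon/4).$$

By (3), frequent profiles are left uncertified independently, each with probability at most

$$q_L=G(h>\sqrt L)+k\exp(-L^2/4)+kL\exp(-\sqrt L/4).$$

Markov's inequality gives $\mathbb P_G(V>\varepsilon/4)\le4q_L/\varepsilon$. Thus $f_L\to0$, uniformly in $m$, $p$ and $n$.

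Choose $L\ge L_1$ at which this uniform bound is at most $\delta/2$. By (5), the checks through $(L,n_L)$ have expected cost at most $8kL^6n$. Markov's inequality proves (b) with $C=16kL^6/\delta$.

(c) Condition (M) gives $q_L=O(L^{-\kappa/2})$. The variable $V/p_1$ is a sum of independent $[0,1]$ variables, and its mean is at most $q_L/p_1$. Chernoff's bound yields

$$\mathbb P_G(V>\varepsilon/4)\le(11q_L/\varepsilon)^{\varepsilon/(4p_1)} .$$

For large $L$ the base is at most $L^{-\kappa/4}$. Hence $f_L=O(L^{-7})$, uniformly over $p_1\le\bar p=\kappa\varepsilon/112$. If $h$ is bounded, the Markov bound in (b) already gives this for every $p$.

A check with index in $(L^6n',(2L)^6n']$ is reached only if check $(L,n_L)$ fails. Its cost is independent of whether it is reached. By (5),

$$\mathbb E_G\tau\le4kn'\Big(L_1^6+\sum_{L=L_1,2L_1,\dots}(2L)^6f_L\Big)\le Cn .\qquad∎$$

Write $n^*(u)=\min\{n\ge1:\mathcal E(n)\le u\}$. Under the conditions on $G$ and $p_1$ in (c), the two theorems give

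$$\frac{\varepsilon^2}8\big(n^*(\alpha+\varepsilon)-1\big)\ \le\ T^*\ \le\ C\,n^*(\alpha-\varepsilon),$$

with $C$ independent of $m$ and $p$. In a trial, the upper bound uses only equal randomization, while the lower bound allows every adaptive assignment.

## 4 CONSEQUENCES AND EXAMPLES

### 4.1 Large Profile Spaces

**Corollary 1** *Fix $\alpha$ and a population satisfying (M).*

*(a) For $p_j=1/m$ and $m\to\infty$, $T^*$ has the orders in Table 1.*

*(b) Let $p$ be the law of $D$ independent traits with a common finite distribution of entropy $\mathcal H>0$. If $e_r<\alpha<e_{r-1}$ for some $2\le r\le 2k$, then in a trial $\log T^*=(1-1/r)D\mathcal H+O(\sqrt D)$ as $D\to\infty$.*

*Proof.* In a trial, for $r\le2k$, we have $r_j(n)\ge r$ exactly when $n\ge p_j^{-(1-1/r)}$.

(a) Apply Theorem 2 at $n=m^{1-1/r}$ and, for $r\ge2$, Theorem 1 at half that value. For the last row use $n=m$ and $n=m/2$. In simulation, use $\mathcal E(n)=(1-\lfloor n\rfloor/m)e_{2k}$ for $n\le m$.

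(b) By Chebyshev's inequality, the profiles with $|\log(1/p_j)-D\mathcal H|\le K\sqrt D$ carry all but an arbitrarily small frequency when $K$ is large. Also $p_1\to0$. Apply the two theorems at $\log n=(1-1/r)(D\mathcal H\pm2K\sqrt D)$. ∎

The sublinear rates use the randomness of arrivals. A rule that is valid under every sampling strategy, the type sought by Ding et al. (2025, 2026), cannot use it.

**Proposition 1** *Let $p_j=1/m$. Suppose a trial procedure remains $\alpha$-valid when the profiles of any initial block of samples are prescribed. Then $\mathbb P(\tau\le m/2)\le4\alpha$ for every instance.*

*Proof.* Prescribe the first $\lfloor m/2\rfloor$ profiles. Give each profile outside that list a uniformly random best treatment. This does not change the probability of stopping by time $m/2$. Given such a stop, the expected weighted error is at least $\frac12(1-1/k)\ge\frac14$. So the probability is at most $4\alpha$. Now average over arrival sequences. ∎

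### 4.2 Which Exponent Applies

For smoothly distributed effects, the order needed just above the error $R(G)$ equals the number of parameters that vary between profiles.

**Theorem 3**

*(a) If $(y,v)$ is a measurable function of $x$ under $G$, then $e_1>e_2=0$.*

*(b) Let $d=0$, $2\le q\le k$ and $0\le q'\le q$. Suppose that under $G$:*

- *all means and variances other than $y_1,\dots,y_q,v_1,\dots,v_{q'}$ are constant;*
- *these $q+q'$ coordinates have a density bounded away from zero near some point with positive variances where $y_1=\dots=y_q$ exceed the constant means;*
- *$G(b=1)>G(b=i)$ for all $i\ne1$.*

*Then $e_{r-1}>e_r=R(G)$ for $r=q+q'$.*

*(c) For each $\alpha\in(0,1/2)$, every trial exponent $0,\frac12,\frac23,\dots,1-\frac1{2k},1$ in Table 1 occurs for some population satisfying (M).*

*Proof.* (a) If $H\sim_2G$, Lemma 1 with $I=\{i\}$ shows that $(y_i,v_i)$ is the same function of $x$ under $H$. Thus $H=G$ and $e_2=0$.

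For $e_1$, replace the means by independent draws from $N(y_i(x),v_i(x))$ and the variances by zero. The resulting law $H$ satisfies $H\sim_1G$. Every treatment is best with positive conditional probability, so $R(H)>0$.

(b) Let $H\sim_rG$. Since $r\ge2$, Lemma 1 with $I=\{i\}$ shows that the constant coordinates keep their values under $H$. Applying it again with $I=\{1,\dots,q'\}$ and $J=\{q'+1,\dots,q\}$ gives $H=G$. So $e_r=R(G)$.

For order $r-1$, we use the heat equation $\partial_y^2\phi=2\partial_v\phi$ for the $N(y,v)$ density $\phi$. It is a known source of weak identifiability in normal mixtures (Ho and Nguyen 2016).

Let $\psi\not\equiv0$ be smooth and supported near the common mean. Put $\psi_1=(\psi')^{q-1}$ and $\psi_2=\dots=\psi_q=\psi$. For $i\le q'$, let $\chi_i$ be a smooth density supported near the $i$th variance of the given point. Let $\nu$ be the signed measure whose density on the varying coordinates is

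$$\prod_{i\le q'}\big[\psi_i''(y_i)\chi_i(v_i)+2\psi_i(y_i)\chi_i'(v_i)\big]\ \prod_{q'<i\le q}\psi_i''(y_i).$$

Every factor integrates to zero. By integration by parts and the heat equation, each factor with $i\le q'$ also integrates to zero against the density of a single outcome of treatment $i$.

A sequence $a$ of length $r-1$ either uses some $i\le q'$ at most once or omits some $i\in(q',q]$. Hence $Q_a(\nu)=0$. For small $s>0$, it follows that $G+s\nu$ is a probability law with $G+s\nu\sim_{r-1}G$.

Integrating out the variances leaves the density $\prod_{i\le q}\psi_i''(y_i)$. Therefore

$$\nu(b=1)=\int\psi_1''(z)\,\psi'(z)^{q-1}\,dz=-\int\psi_1'(z)^2\,dz<0 .$$

For small $s$, treatment 1 remains the most likely to be best. Thus $e_{r-1}\ge R(G+s\nu)>R(G)$.

(c) Given $2\le r\le2k$, take $q=\min(r,k)$ and $q'=r-q$. Choose $G_0$ as in (b), with a bounded, compactly supported density and $R(G_0)>\alpha$. For example, take independent uniform coordinates, with the $q$ means on a common interval above the constant means, and then shift $y_1$ slightly upward. This population has exponent one.

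Obtain $G_1$ by shifting $y_1$ until treatment 1 is always best. The mixture $\lambda G_0+(1-\lambda)G_1$, with $0<\lambda<1$, satisfies (M) and the conditions of (b). It has

$$e_r=\lambda R(G_0),\qquad e_{r-1}\ge\lambda R(G_0+s\nu).$$

Taking $\lambda$ slightly below $\alpha/R(G_0)$ gives $e_r<\alpha<e_{r-1}$.

Finally, let $G$ be a point mass with means $y^0$, unit variances and smallest gap $\Delta$ to the best mean. If $H\sim_1G$, then $\mathbb E_H(y_i-y_i^0)^2\le1$ for each $i$. Chebyshev's inequality gives $e_1\le4k/\Delta^2$, which is below $\alpha$ for large $\Delta$. ∎

Under (M) and equal frequencies, part (a) gives $T^*=\Theta(\sqrt m)$ in a trial for every $\alpha<e_1$. It assumes no smoothness or parametric form of the response surface. Part (b) with $q=q'=k$ covers every population with $d=0$, a positive continuous density for $(y,v)$, and a unique most likely best treatment. Under the same two conditions, it gives $T^*=\Theta(m^{1-1/(2k)})$ for all $\alpha$ in an interval just above $R(G)$.

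### 4.3 The Cost of Unknown Variances

If the variances are known, append them to $x$ and replace $\Omega$ by the closed subset on which $v$ equals those coordinates. Lemmas 2 and 3 and Theorem 2 hold with the same proofs, with $e_r$ computed on this subset. Lemma 1 with $I=\emptyset$ now identifies the population at order $k$. Under (M) and equal frequencies, $O(m^{1-1/k})$ patients therefore suffice whenever $\alpha>R(G)$. This is polynomially fewer than $m^{1-1/(2k)}$. The following example shows a larger gap.

Take two treatments with central means $1.7$ and $0$, no features, equal frequencies and $\alpha=0.05$. Under a given profile, each treatment has one of two types:

- *Type A.* Its mean is the central mean, and its variance is 2.
- *Type B.* Its mean is the central mean plus an independent standard normal profile effect, and its variance is 1.

A single outcome has the same law under both types. Let $G$ give equal weight to the type pairs AB and BA, and let $H$ give equal weight to AA and BB. Then $H-G=\frac12(\mathrm A-\mathrm B)\otimes(\mathrm A-\mathrm B)$. Among three patients, one treatment is used at most once, so $H\sim_3G$. With $\Phi$ the standard normal distribution function,

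$$e_4=R(G)=\Phi(-1.7)\approx0.045,\qquad e_3\ge R(H)=\tfrac12\Phi(-1.7/\sqrt2)\approx0.057 .$$

Condition (M) holds for $\kappa<1/2$. By Corollary 1, a trial needs $\Theta(m^{3/4})$ patients, while a simulation needs $O(1)$ samples.

If the variances are known, they reveal the type pair. Single outcomes then identify the conditional law of each mean by deconvolution. One of the two means is constant given the type pair, so their joint law is identified too. In that model $e_1=\Phi(-1.7)<\alpha$, and $O(1)$ patients suffice.

## 5 CONCLUSION

For normal outcomes and known profile frequencies, one function $\mathcal E(n)$ governs the sample size needed to guarantee $\mathrm{PCS_E}$ in both environments, up to constants and a slack in $\alpha$. A trial need not see most profiles. It needs enough groups of patients with a common profile to rule out the populations on which its recommendation would fail, and the required group size determines the exponent.

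The results concern orders of growth. Our constants are conservative, and we have not analyzed the cost of computing the convex programs in $U_r$. Efficiency is measured under a population that does not depend on the frequencies, although validity holds for every instance. Sharp constants, the boundary levels $\alpha=e_r$, and unknown frequencies remain open.
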